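\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{qu}[thm]{Question}

\newcommand{\KS}{\mathsf{KS}}
\newcommand{\SKS}{\mathsf{SKS}}
\newcommand{\LK}{\mathsf{LK}}
\newcommand{\ai}{\mathsf{ai}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sh}{\operatorname{sh}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Lower Bounds for Proofs with Cut via the Length of their Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove exponential lower bounds for classical propositional proofs with any number of cuts, on any formulae, provided that the paths traced by atoms through the proof are short. A path that can go round a cycle counts as infinitely long. For explicit DNF tautologies of size $O(N^4)$ with polynomial-size Frege proofs, a dag-like sequent proof of size $S$ whose paths each cross at most $c$ cuts satisfies $(c+1)^3\log^{10}S=\Omega(N)$. A deep inference proof with cut whose atomic flow has length $\ell$ satisfies $r(\ell+1)^3\log^3S=\Omega(N)$, even if it may use every sound linear rule on $r$ variables. It follows that the system $\KS$ is incomparable with Frege systems of sufficiently large constant depth.
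\end{abstract}

\maketitle

\section{Introduction}
In deep inference a rule may be applied anywhere inside a formula, and in return all structural rules can be restricted to atoms \cite{BT}. Work on its proof complexity centres on three systems. The system $\SKS$, which has cut, is polynomially equivalent to Frege systems \cite{BG}. Removing cut gives $\KS^+$, which still simulates Frege systems quasipolynomially \cite{Jer,BGGP}. Removing cocontraction and coweakening as well gives $\KS$.

The \emph{atomic flow} of a proof is the graph traced by its atom occurrences \cite{GG}. Das \cite{Das15} singled out the \emph{length} of a flow, the number of times that the kind of structural rule changes along a path, and showed that a $\KS^+$ proof of size $S$ and length $\ell$ normalises to a $\KS$ proof of size $S^{O(\ell+1)}$. He used this for upper bounds. In particular $\KS$ has polynomial-size proofs of the functional pigeonhole principle, and so is not simulated by bounded-depth Frege systems. The converse simulation is not decided there, and the article closes by observing that no technique for lower bounds was available.

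In this paper we use the length of flows to prove lower bounds, and we do so in the presence of cut. The method also applies to the ordinary dag-like sequent calculus $\LK$, where the natural measure is the number of cuts on a path of Buss's logical flow graph \cite{Bus91}. We define DNF tautologies $\tau_N$ of size $O(N^4)$, with polynomial-size Frege proofs, and prove the following.
\begin{enumerate}
\item A proof of $\tau_N$ in $\SKS$, extended by all sound linear rules on at most $r$ variables, whose flow has length $\ell$, has size $2^{\Omega((N/r)^{1/3}/(\ell+1))}$ (Thm.~\ref{thm:deep}).
\item A dag-like $\LK$ proof of $\tau_N$ in which every path crosses at most $c$ cuts has size $2^{\Omega((N/(c+1)^3)^{1/10})}$ (Thm.~\ref{thm:lk}).
\end{enumerate}
The bounds remain exponential when $r$, $\ell$ and $c$ are small powers of $N$. Our paths may repeat edges, so $\ell$ and $c$ can be infinite, and nothing is claimed about the size of unrestricted Frege proofs. The restrictions nonetheless leave a great deal of power: with $c=1$ the sequent calculus already simulates Frege systems on functionally encoded principles (Prop.~\ref{prop:one}).

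The classical lower bounds for $\LK$ either forbid cuts \cite{Kra} or bound the depth of cut formulae \cite{PBI,KPW}. Carbone \cite{Car} studied cycles in logical flow graphs with lower bounds as a motivation. Akbar Tabatabai and Jalali \cite{AJ} recently obtained lower bounds for linear and affine logic with cut, by a reduction to intuitionistic systems. In contrast, the calculi considered here are complete for classical logic. We allow arbitrary linear rules because the two rules of $\SKS$ are far from generating them all \cite{DS}, and a bound in terms of flows ought not to depend on that choice.

In Sect.~\ref{sec:prelim} we define the systems and their flows, and in Sect.~\ref{sec:taut} the tautologies. These express that a system of congruences on a twisted four-dimensional torus has no approximate solution.

In Sect.~\ref{sec:model} we interpret formulae as electrical networks, reading $\vee$ as the sum of conductances and $\wedge$ as their parallel sum. Linear rules are then sound, and structural rules are sound after a rescaling that accumulates along paths. No tautology has a very small value when conductances are numbers, so we use matrices that commute only near one vector. The main point is that no formula, however deep, detects much of the failure to commute.

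In Sects.~\ref{sec:deep} and \ref{sec:lk} we prove the two lower bounds. In Sect.~\ref{sec:sep} we deduce that $\KS$, and the systems above with constant parameters, are incomparable with Frege systems of large constant depth and do not simulate Nullstellensatz over $\mathbb F_2$.

Several ingredients come from elsewhere. The parallel sum of matrices is due to Anderson and Duffin \cite{AD}, and our treatment of linear rules adapts Duffin's extremal length \cite{Duf}. The vectors of Sect.~\ref{sec:space} follow the sum-of-squares lower bounds of Grigoriev \cite{Gri} and Schoenebeck \cite{Sch}, and conjugating by exponential weights is the method of Combes and Thomas \cite{CT}. The tautologies borrow from lattice monopoles \cite{DT} and the four-dimensional toric code \cite{DKLP}. The doubling argument in Sect.~\ref{sec:lk} is in the manner of Savitch \cite{Sav}.

\section{Proofs and their flows}\label{sec:prelim}
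Formulae are in negation normal form. An \emph{atom} is a variable $x$, called \emph{positive}, or its dual $\bar x$, called \emph{negative}, and $\bar A$ is the De Morgan dual of $A$. The \emph{size} $|\cdot|$ of a formula or proof is its number of atom occurrences. Logarithms are to base $2$.

\subsection{Deep inference}
The structural rules are the following rewrite rules, where $a$ is an atom:
\[
\begin{array}{lll}
\top\to a\vee\bar a\ \ \text{(identity)} & \bot\to a\ \ \text{(weakening)} & a\vee a\to a\ \ \text{(contraction)}\\[2pt]
a\wedge\bar a\to\bot\ \ \text{(cut)} & a\to\top\ \ \text{(coweakening)} & a\to a\wedge a\ \ \text{(cocontraction)}
\end{array}
\]
The rule $=$ rewrites by associativity, commutativity and the equations $A\vee\bot=A=A\wedge\top$, $\top\vee\top=\top$ and $\bot\wedge\bot=\bot$. A \emph{linear rule} is a classically sound rewrite rule whose sides are built from formula variables by $\vee$ and $\wedge$, each variable occurring once on each side. Examples are \emph{switch} and \emph{medial}:
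\[
A\wedge(B\vee C)\to(A\wedge B)\vee C,\qquad (A\wedge B)\vee(C\wedge D)\to(A\vee C)\wedge(B\vee D).
\]

\begin{defi}[Systems]
$\SKS$ consists of the structural rules, $=$, switch and medial. For $r\ge4$, the system $\SKS_r$ also has all linear rules on at most $r$ variables.
\end{defi}

Proofs are defined as in \cite{Das15}, and we use only the following consequence of the definition. Performing the steps of a proof of size $S$ one at a time gives a sequence of formulae from $\top$ to the conclusion. Each has at most $S$ atoms and arises from its predecessor by rewriting a subformula. There are at most $S$ linear steps that involve atoms, and at most $S$ identities and cuts altogether.

\begin{defi}[Flows and length]
The \emph{atomic flow} of a proof has a node for each structural step. Its edges follow atom occurrences through the other steps, and those that reach the conclusion are \emph{pending}. We direct positive edges downwards and negative edges upwards. An \emph{$\ai$-path} is a directed walk, and it is \emph{open} if it starts and finishes in the conclusion. The \emph{length} of the flow is the supremum, over open $\ai$-paths, of the number of times that consecutive nodes belong to different rules.
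\end{defi}

For flows without directed cycles, which include those of $\KS^+$, this is at most the length defined in \cite{Das15}. If an open path meets a cycle then the length is infinite. The flow of a $\KS$ proof has length at most $2$, since an open path climbs through contractions, turns at an identity and descends through contractions.

\subsection{Sequent proofs}
We use one-sided $\LK$, without constants. Sequents are multisets, the axioms are $\bar x,x$, and the rules are
\[
\frac{\Gamma}{\Gamma,A}\qquad\frac{\Gamma,A,A}{\Gamma,A}\qquad\frac{\Gamma,A,B}{\Gamma,A\vee B}\qquad\frac{\Gamma,A\quad\Gamma,B}{\Gamma,A\wedge B}\qquad\frac{\Gamma,A\quad\Gamma,\bar A}{\Gamma}\,.
\]
Proofs are dag-like: a line may serve as a premiss any number of times.

\begin{defi}[Crossing number]
The \emph{logical flow graph} of a proof has its atom occurrences as vertices, and three kinds of edge.
\begin{enumerate}
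\item In each inference, an occurrence in a premiss, outside the cut formula, is joined to the corresponding occurrence in the conclusion. The edge points downwards if the atom is positive and upwards if it is negative.
\item In an axiom there is an edge from $\bar x$ to $x$.
\item In a cut there is an edge from each positive occurrence in $A$ or $\bar A$ to the dual occurrence in the other formula.
\end{enumerate}
The \emph{crossing number} is the supremum of the number of cut edges on a directed walk.
\end{defi}

Cut-free proofs have crossing number $0$. The next observation transfers to $\LK$ an idea of Je\v r\'abek \cite{Jer} that is also used in \cite{Das15}.

\begin{prop}\label{prop:one}
Let $A$ be a DNF in which every variable $x$ belongs to a set $\mathcal X$ such that $\bigwedge_{y\in\mathcal X}\bar y$ and all $x\wedge y$, for $y\in\mathcal X\setminus\{x\}$, are terms of $A$. Then any $\LK$ proof of $A$ can be polynomially transformed into one of crossing number at most $1$.
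\end{prop}
\begin{proof}
By substitution we may assume that only variables of $A$ occur. Replace each axiom $\bar x,x$ as follows. For each $y\in\mathcal X\setminus\{x\}$ derive $\bar x,\bar y,x\wedge y$ from two axioms. Then conjoin the atoms $\bar y$ with the $\bar x$ of one further axiom $\bar x,x$. This derives $\bar x,x$ together with some terms of $A$. Carry these terms to the last line and absorb them into $A$.

After crossing a cut, a walk can only climb to the $\bar x$ of a replaced axiom, pass into a term $x\wedge y$, and descend towards the last line. It meets no second cut edge.
\end{proof}

\section{A parity principle with tolerance}\label{sec:taut}
Take a cycle with vertices $0,\dots,N-1$, where $N\ge3$. Let $K$ be its complex of integer cochains with the twisted coboundary
\[
(\delta w)(i,i+1)=w(i+1)-w(i)\quad(0\le i<N),\qquad\text{where } w(N):=-w(0).
\]
We work in the tensor power $K^{\otimes4}$, with the usual signs, so that $\delta\delta=0$. Its cells are $4$-tuples of vertices and edges of the cycle, and those of dimension $0,1,2,3$ are the vertices, edges, squares and cubes of a torus. We identify a cell with its indicator cochain and write $\partial$ for the transpose of $\delta$. The coboundary of a vertex, edge or square is a sum, with coefficients $\pm1$, of the $8$ edges, $6$ squares or $4$ cubes containing it.

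Let $o$ be the vertex $(0,0,0,0)$ and let $h$ be the sum of the $N$ edges on the first axis through $o$. Telescoping gives $\ip{\delta w}{h}=-2w(o)$, that is, $\partial h=-2o$.

\begin{defi}[The tautologies]
There is a variable $x_{f,j}$ for each square $f$ and each $j\in\{0,\dots,99\}$. A tuple $(j_f)_{f\supset e}$, indexed by the six squares at an edge $e$, is \emph{bad} if $\sum_f(\delta e)_f\,j_f-50h_e$ is not congruent modulo $100$ to an integer in $[-12,12]$. We define
\[
\tau_N\ \equiv\ \bigvee_f\bigwedge_j\bar x_{f,j}\ \vee\ \bigvee_e\ \bigvee_{(j_f)\text{ bad}}\ \bigwedge_{f\supset e}x_{f,j_f}.
\]
\end{defi}

\begin{prop}\label{prop:upper}
$\tau_N$ is a tautology of size $O(N^4)$. It has polynomial-size Frege proofs and, for all sufficiently large constants $d$, depth-$d$ Frege proofs of size $2^{N^{O(1/d)}}$. Its negation has Nullstellensatz refutations over $\mathbb F_2$ of constant degree and size $O(N^4)$.
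\end{prop}
\begin{proof}
Suppose that $\tau_N$ is false and let $a_f$ be the least $j$ for which $x_{f,j}$ is true. Then $\partial a-50h=F+100k$ for integer vectors $F,k$ with all $|F_e|\le12$. Applying $\partial$ gives $100o=\partial F+100\,\partial k$. The entries of $\partial F$ are at most $96$ in absolute value, so $\partial F=0$ and $\partial k=o$. Hence for every vertex $v$,
\begin{equation}\label{eq:tseitin}
\sum_{e\ni v}k_e\text{ is odd if and only if }v=o.
\end{equation}
Summing over $v$ gives a contradiction.

The parity of $k_e$ is a function of $O(1)$ variables. Each instance of \eqref{eq:tseitin} follows from $O(1)$ clauses of $\bar\tau_N$ in $O(1)$ variables, so it has a constant-size derivation in any of the stated systems. In Nullstellensatz we add these derivations. For Frege systems, \eqref{eq:tseitin} is a substitution instance of a Tseitin formula on an $8$-regular graph with $N^4$ vertices. That formula has Frege refutations of polynomial size \cite{Urq} and depth-$d$ refutations of size $2^{N^{O(1/d)}}$ \cite{GIRS}.
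\end{proof}

The lower bounds rely on the twist being invisible to small cochains. The \emph{shadow} $\sh(z)$ of a cochain $z$ is the set of pairs $(i,v)$ such that some cell in the support of $z$ has the vertex $v$ as its $i$th factor. We have $\sh(\delta z)\subseteq\sh(z)$. The shadow of a square has two elements and that of a cube has one.

\begin{lem}\label{lem:exact}
Let $z$ be a cochain of dimension $1$, $2$ or $3$ with $\delta z=0$ and $|\sh(z)|<N$. Then $z=\delta u$ for an integer cochain $u$ with $\sh(u)\subseteq\sh(z)$.
\end{lem}
\begin{proof}
Let $K_i\subseteq K$ be spanned by all edges and by the vertices $v$ with $(i,v)\in\sh(z)$. The cochains with shadow inside $\sh(z)$ form $K_1\otimes\dots\otimes K_4$. Each $K_i$ omits a vertex. Listing cells round the cycle from that vertex, we see that the coboundary of $K_i$ has a triangular maximal minor with diagonal entries $\pm1$, so it is a split injection. Thus $K_i$ is the direct sum of a contractible complex and a complex concentrated in dimension $1$. The tensor product is therefore exact below dimension $4$.
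\end{proof}

\section{Matrices as truth values}\label{sec:model}
Throughout this section we fix $M\ge18$ and put
\[
D=\lceil C\log M\rceil,\qquad\gamma=\frac1{20D},\qquad R=\lfloor N/8\rfloor,\qquad\eps=e^{-\gamma^2R/4},
\]
where the absolute constant $C$ is chosen in Sect.~\ref{sec:vars}. We assume that $R\ge48D$. For a suitable absolute constant $C_0$ and every $k\ge1$,
\begin{equation}\label{eq:param}
N\ge C_0\,k\log^3M\quad\text{implies}\quad R\ge48D\ \text{ and }\ \eps\le M^{-k}.
\end{equation}
Hermitian matrices are compared in the positive semidefinite order. We write $\|T\|$ for the operator norm, $\re T=(T+T^*)/2$ and $[T,T']=TT'-T'T$.

\subsection{The space}\label{sec:space}
Let $d$ be a $2$-cochain with $\delta d=0$ and $|\sh(d)|<N$. Take $u$ with $\delta u=d$ from Lemma~\ref{lem:exact} and put $\chi(d)=(-1)^{\ip uh}$. Any $u'$ with $\delta u'=d$ and $|\sh(u')|<N$ gives the same sign. Indeed $\sh(u)\subseteq\sh(d)\subseteq\sh(u')$, so $u-u'=\delta w$ by Lemma~\ref{lem:exact}, and $\ip{\delta w}h$ is even. Consequently $\chi(d+d')=\chi(d)\chi(d')$ whenever $|\sh(d)\cup\sh(d')|<N$.

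Let $Z$ be the finite set of integer $3$-cochains $z$ with $\delta z=0$ and $\|z\|_1\le R$. Our matrices act on the complex space with orthonormal basis $(\mathbf e_z)_{z\in Z}$, and we distinguish the vector $\mathbf e_0$. For $z\in Z$ fix $m_z$ with $\delta m_z=z$ and $\sh(m_z)\subseteq\sh(z)$, so that $|\sh(m_z)|\le R$. For a $2$-cochain $m$ with $|\sh(m)|\le2R$ define
\[
\ket m=\chi(m-m_z)\,\mathbf e_z\ \text{ if }z=\delta m\in Z,\qquad\ket m=0\ \text{ otherwise}.
\]
Since $5R<N$, we have $\ket m=\chi(m-m')\ket{m'}$ whenever $\delta m=\delta m'$.

For a square $f$ and a trigonometric polynomial $g(\theta)=\sum_kg_ke^{2\pi ik\theta}$, define a matrix $g[f]$ by $g[f]\,\mathbf e_z=\sum_kg_k\ket{m_z+kf}$. By the preceding identity,
\begin{equation}\label{eq:shift}
g[f]\ket m=\sum_kg_k\ket{m+kf}\qquad\text{if }\delta m\in Z\text{ and }|\sh(m)|\le2R-2.
\end{equation}

\begin{lem}\label{lem:toeplitz}
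We have $\|g[f]\|\le\max|g|$ and $\re g[f]\ge(\min\re g)I$. If $g$ is real-valued then $g[f]$ is Hermitian.
\end{lem}
\begin{proof}
The lines $z+\Z\,\delta f$ split the space into orthogonal invariant subspaces. On one of these, the nonzero vectors $\ket{m_z+kf}$ form an orthonormal basis. Identifying them with the functions $e^{2\pi ik\theta}$, we obtain $\ip v{g[f]v'}=\int_0^1\bar v\,g\,v'\,d\theta$ from \eqref{eq:shift}.
\end{proof}

For an assignment $\sigma$ of signs $\pm1$ to the cubes, let $W_\sigma\mathbf e_z=e^{\gamma\ip\sigma z}\mathbf e_z$. Let $W$ be the positive diagonal matrix whose square is the average of all the $W_\sigma^2$. The entry of $W^2$ at $z$ is the product over cubes $\kappa$ of $\cosh(2\gamma z_\kappa)$, which is at least $\cosh(2\gamma)^{\|z\|_1}\ge e^{\gamma^2\|z\|_1}$. So $W\ge I$ and $W\mathbf e_0=\mathbf e_0$, while the entry of $W$ at $z$ is at least $1/\eps$ if $\|z\|_1\ge R/2$.

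We measure errors by $\|T\|_W=\|TW^{-1}\|$, and call $Y$ \emph{$Q$-bounded} if $\|Y\|\le Q$ and $\|WYW^{-1}\|\le Q$. The second condition holds if $\|W_\sigma YW_\sigma^{-1}\|\le Q$ for all $\sigma$, by averaging $\|W_\sigma Yv\|^2\le Q^2\|W_\sigma v\|^2$. If $Y$ is $Q$-bounded and $Y'$ is $Q'$-bounded then, for any $T$,
\begin{equation}\label{eq:W}
\|YTY'\|_W\le QQ'\,\|T\|_W,\qquad\re T\ge-\|T\|_W\,W^2.
\end{equation}

\begin{defi}[Tameness]
An invertible Hermitian matrix $X$ is \emph{$Q$-tame} if, for all $\sigma$, both $W_\sigma XW_\sigma^{-1}$ and its inverse have real part at least $I/Q$.
\end{defi}

The next lemma is the reason why the depth of formulae plays no role.

\begin{lem}\label{lem:tame}
A $Q$-tame matrix is $Q$-bounded, is at least $I/Q$, and has a $Q$-tame inverse. The sum of a $Q$-tame and a $Q'$-tame matrix is $(Q+Q')$-tame.
\end{lem}
\begin{proof}
For invertible $T$, the condition $\re T^{-1}\ge I/Q$ says that $\|Tv\|^2\le Q\re\ip v{Tv}$ for all $v$. This is equivalent to $\|T-\frac Q2I\|\le\frac Q2$. In this form it implies $\|T\|\le Q$, and it is additive by the triangle inequality. The other condition, $\re T\ge I/Q$, clearly passes to sums and implies invertibility. Finally, the eigenvalues of $X$ are real and are those of $W_\sigma XW_\sigma^{-1}$, so they lie in $[1/Q,Q]$.
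\end{proof}

\subsection{Values of variables and formulae}\label{sec:vars}
Write $\|\theta\|$ for the distance from $\theta$ to $\Z$. The function $q(\theta)=(2+\cos2\pi\theta)/4$ takes values in $[\frac14,\frac34]$ and decreases strictly with $\|\theta\|$. For $i=1,2$ let
\[
b_i(\theta)=\sum_{k\ge t_iD}\binom Dk q(\theta)^k(1-q(\theta))^{D-k},\qquad t_i=\frac{q(i/200)+q(i/100)}2.
\]
These are trigonometric polynomials of degree at most $D$ with values in $[0,1]$. By Hoeffding's inequality we can choose the constant $C$ so that
\[
b_i(\theta)\ge1-M^{-2}\ \text{ if }\|\theta\|\le i/200,\qquad b_i(\theta)\le M^{-2}\ \text{ if }\|\theta\|\ge i/100.
\]
Put $p_j(\theta)=M^{-1}+M\,b_1(\theta-j/100)$. The \emph{value} of the variable $x=x_{f,j}$ is $X_x=p_j[f]$. Any other variable has value $I$.

\begin{lem}\label{lem:vars}
Each $X_x$ is $18M^3$-tame, and $\|[X_x,X_{x'}]\|_W\le8M^2\eps$.
\end{lem}
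\begin{proof}
Conjugation by $W_\sigma$ turns $p_j[f]$ into $\tilde p[f]$, where $\tilde p(\theta)=p_j(\theta-iy/2\pi)$ and $y=\gamma\ip\sigma{\delta f}$. Here $|y|\le4\gamma$. This shift changes $\cos2\pi\theta$ by at most $e^{|y|}-1\le8\gamma$, so it multiplies $q$ and $1-q$ by factors within $8\gamma$ of $1$. Each of the positive terms of $p_j$ is thus multiplied by a factor within $(1+8\gamma)^D-1\le\frac12$ of $1$. Hence $\re\tilde p\ge1/(2M)$ and $|\tilde p|\le3M$. By Lemma~\ref{lem:toeplitz}, $T=\tilde p[f]$ satisfies $\re T\ge I/(2M)$ and $\|Tv\|^2\le9M^2\|v\|^2\le18M^3\re\ip v{Tv}$, as required.

If $\|z\|_1\le R/2$ then two shifts of at most $D$ steps each stay within $Z$, so \eqref{eq:shift} gives $[X_x,X_{x'}]\mathbf e_z=0$. On the remaining basis vectors $W^{-1}$ is at most $\eps$, and $\|X_x\|,\|X_{x'}\|\le2M$.
\end{proof}

Adjoin to the positive definite matrices a least element $0$ and a greatest element $\infty$, inverse to each other, with $A+0=A$ and $A+\infty=\infty$. We interpret $\bot$ as $0$, $\top$ as $\infty$, and
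\[
A\vee B=A+B,\qquad A\wedge B=(A^{-1}+B^{-1})^{-1},\qquad\bar A=A^{-1}.
\]
Both connectives are associative, commutative, monotone and homogeneous under positive scalars. The De Morgan laws and the equations of $=$ hold. For matrices we have $A+A^{-1}\ge2I$, and also the variational principle
\begin{equation}\label{eq:var}
\ip v{(A\wedge B)v}=\min_{v_1+v_2=v}\ \ip{v_1}{Av_1}+\ip{v_2}{Bv_2},
\end{equation}
where the minimum is attained when $Av_1=Bv_2=(A\wedge B)v$. From now on we use the same symbol for a formula and its value.

\begin{prop}\label{prop:false}
$\ip{\mathbf e_0}{\tau_N\,\mathbf e_0}\le12|\tau_N|/M$.
\end{prop}
\begin{proof}
We show that each term contributes at most $12/M$. Every $\theta$ is within $1/200$ of some $j/100$, so $\sum_jp_j\ge M/2$. By Lemma~\ref{lem:toeplitz} the term $\bigwedge_j\bar x_{f,j}$ has value at most $(2/M)I$.

Now take an edge $e$, its squares $f_1,\dots,f_6$ and a bad tuple $j_1,\dots,j_6$. For a trigonometric polynomial $g=\sum_kg_ke^{2\pi i\,k\cdot\theta}$ in six variables, of degree at most $2D$ in each, put $\ket g=\sum_kg_k\ket{\sum_sk_sf_s}$. All the coboundaries involved lie in $Z$, since $48D\le R$.

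Two perpendicular squares at $e$ lie in a cube containing no other square at $e$. So a cochain $d$ on these six squares with $\delta d=0$ is determined by one coefficient, and equals $t\,\delta e$ for some $t\in\Z$. Moreover $\chi(t\,\delta e)=(-1)^{th_e}$. It follows that the inner product of $\ket g$ and $\ket{g'}$ is the average of $\bar gg'$ over
\[
\Theta=\Big\{\theta\in(\mathbb R/\Z)^6:\ \sum_s(\delta e)_{f_s}\theta_s=h_e/2\Big\}.
\]
As the tuple is bad, each $\theta\in\Theta$ has $\|\theta_s-j_s/100\|\ge2/100$ for some $s$.

Let $a_s=b_2(\theta_s-j_s/100)$. Put $g_s=a_1\cdots a_{s-1}(1-a_s)$ for $s\le5$ and $g_6=a_1\cdots a_5$. These sum to $1$, so $\sum_s\ket{g_s}=\mathbf e_0$. By \eqref{eq:var} and \eqref{eq:shift}, the contribution of the term is at most the average over $\Theta$ of $\sum_sp_{j_s}(\theta_s)g_s^2$. If $\|\theta_s-j_s/100\|\ge1/100$ then $p_{j_s}(\theta_s)\le2/M$. Otherwise $g_s\le M^{-2}$: for $s\le5$ because of the factor $1-a_s$, and for $s=6$ because the distant coordinate is among the first five. Since $p_{j_s}\le2M$, each of the six summands is at most $2/M$.
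\end{proof}

\subsection{Soundness of linear rules}
\begin{defi}
A formula is \emph{admissible} if its leaves are $0$, $\infty$ and at most $M$ matrices of the form $\omega I$, $\omega X_x$ or $\omega X_x^{-1}$ with $1/M\le\omega\le M$. We write $A\le_\eta B$ if $A=0$, or $B=\infty$, or both are positive definite matrices and $A\le B+\eta W^2$.
\end{defi}

The relations $\le_\eta$ contain $\le$ and can be chained by adding errors. Subformulae and inverses of admissible formulae are admissible. By the laws for $0$ and $\infty$, an admissible formula \emph{simplifies} either to a constant or to a formula without constants. In the latter case its value is $Q$-tame for $Q:=M^6$, by Lemmas~\ref{lem:tame} and \ref{lem:vars}.

Let $V$ be admissible and without constants, and regard it as built from disjoint subformulae $Y_1,\dots,Y_k$. We define \emph{transfer matrices} $K_i=K_i^V$ by recursion. If $V$ is $Y_i$ then $K_i^V=I$. If $Y_i$ lies in the immediate subformula $A$ of $V$, then $K_i^V=K_i^A$ when $V$ is a disjunction and $K_i^V=K_i^AA^{-1}V$ when $V$ is a conjunction.

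\begin{lem}\label{lem:transfer}
\begin{enumerate}
\item $V=\sum_iK_i^*Y_iK_i$. If each $Y_i$ is replaced by a positive definite $Y_i'$, the new value is at most $\sum_iK_i^*Y_i'K_i$.
\item $[V,T]=\sum_iK_i^*[Y_i,T]K_i$ for every matrix $T$.
\item Each $K_i$ is $Q$-bounded.
\end{enumerate}
\end{lem}
\begin{proof}
The first two parts are by induction on $V$, and disjunctions are immediate. For $V=A\wedge B$, part (1) follows from \eqref{eq:var}. For part (2), the identity $[A^{-1},T]=-A^{-1}[A,T]A^{-1}$ gives
\[
[V,T]=VA^{-1}[A,T]A^{-1}V+VB^{-1}[B,T]B^{-1}V.
\]
For (3), let a tilde denote conjugation by a fixed $W_\sigma$, or by $I$. We claim that
\[
\ip v{\tilde Vv}=\sum_i\ip{\tilde K_iv}{\tilde Y_i\tilde K_iv}.
\]
At a conjunction the vectors $v_1=\tilde A^{-1}\tilde Vv$ and $v_2=\tilde B^{-1}\tilde Vv$ sum to $v$, so $\ip{v_1}{\tilde Av_1}+\ip{v_2}{\tilde Bv_2}=\ip v{\tilde Vv}$, and the claim follows by induction. Taking real parts and using tameness, we get $Q\|v\|^2\ge Q^{-1}\sum_i\|\tilde K_iv\|^2$.
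\end{proof}

\begin{prop}[Contexts]\label{prop:context}
Let $\xi\{\ \}$ be a formula with one hole, such that $\xi\{A\}$ and $\xi\{B\}$ are admissible. If $A\le_\eta B$ then $\xi\{A\}\le_{Q^2\eta}\xi\{B\}$.
\end{prop}
\begin{proof}
If $A=0$ or $B=\infty$ this is monotonicity. Otherwise simplification either deletes the hole, and there is nothing to prove, or removes all constants. Let $K$ be the transfer matrix of $B$ in $\xi\{B\}$. By Lemma~\ref{lem:transfer},
\[
\xi\{A\}-\xi\{B\}\le K^*(A-B)K\le\eta K^*W^2K\le Q^2\eta W^2.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:products}
Let $V_1,\dots,V_k$ be admissible and without constants. Permuting the factors of $V_1\cdots V_k$ changes it by at most $M^{O(k)}\eps$ in $\|\cdot\|_W$, and $\re(V_1\cdots V_k)\ge-M^{O(k)}\eps W^2$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:vars}, the identity for $[A^{-1},T]$ and \eqref{eq:W}, the commutator of any two leaves is at most $M^{O(1)}\eps$ in $\|\cdot\|_W$. Applying Lemma~\ref{lem:transfer}(2),(3) to each argument in turn gives a bound of the same form for $[V_i,V_j]$. We extend this to square roots by the formulae
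\begin{align*}
V^{1/2}&=\frac1\pi\int_0^\infty t^{-1/2}\,V(tI+V)^{-1}\,dt,\\
[V^{1/2},T]&=\frac1\pi\int_0^\infty t^{1/2}\,(tI+V)^{-1}[V,T](tI+V)^{-1}\,dt.
\end{align*}
By tameness $(tI+V)^{-1}$ is $(t+1/Q)^{-1}$-bounded. So $V^{1/2}$ is $Q^{3/2}$-bounded and $\|[V^{1/2},T]\|_W\le Q^{1/2}\|[V,T]\|_W$.

Write the product as a product of $2k$ square roots. By \eqref{eq:W}, exchanging two adjacent factors costs $M^{O(k)}\eps$, and $O(k^2)$ exchanges produce any order. One such order is $G^*G\ge0$, where $G=V_1^{1/2}\cdots V_k^{1/2}$.
\end{proof}

\begin{prop}[Linear rules]\label{prop:linear}
If the admissible formulae $A$ and $B$ are the premiss and conclusion of an instance of a linear rule on at most $r$ variables, then $A\le_\eta B$ with $\eta=M^{O(r)}\eps$.
\end{prop}
\begin{proof}
Substitute the variables of the rule whose values are $0$ or $\infty$, and simplify. If either side becomes constant then soundness gives $A=0$ or $B=\infty$. Otherwise we have a sound implication without constants, in variables with values $Y_1,\dots,Y_k$, each occurring at most once on each side. Let $K_i'$ and $K_i$ be the transfer matrices in $A$ and $B$, taken to be zero for absent variables. Then
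\begin{equation}\label{eq:square}
0\le\sum_i(K_i-K_i')^*Y_i(K_i-K_i')=A+B-2\re\sum_iK_i^*Y_iK_i'.
\end{equation}

To a child $U$ of a disjunction $V$ in $A$ attach the factor $UV^{-1}$. To a child $U$ of a conjunction $V$ in $B$ attach the factor $VU^{-1}$. Only the connectives of the rule itself are meant, so there are at most $2r$ such nodes, and at each of them the two factors sum to $I$. By definition $K_i^*$ is the product of the factors on the branch of $B$ leading to $Y_i$. By induction, $Y_iK_i'=J_iA$, where $J_i$ is the product of the factors on the branch of $A$ leading to $Y_i$.

Let $\pi$ range over the choices of one child at each of these nodes. Let $F_\pi$ be the product of the chosen factors in a fixed order of the nodes, so that $\sum_\pi F_\pi=I$. Say that $\pi$ \emph{reaches} a variable in $A$, or in $B$, if it agrees with the branch leading to that variable. The sum of $F_\pi$ over those $\pi$ that reach $Y_i$ on both sides is $K_i^*J_i$, up to the order of factors.

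Let $n_\pi$ be the number of variables reached on both sides. Then $n_\pi\ge1$, since otherwise making true just the variables reached in $A$ would satisfy $A$ and falsify $B$. By Lemma~\ref{lem:products}, the matrix $\sum_iK_i^*J_iA-A$ is within $M^{O(r)}\eps$ of $\sum_\pi(n_\pi-1)F_\pi A$ in $\|\cdot\|_W$, and the real part of the latter is at least $-M^{O(r)}\eps W^2$. Substituting in \eqref{eq:square} gives $0\le B-A+M^{O(r)}\eps W^2$.
\end{proof}

\section{Lower bounds for deep inference with cut}\label{sec:deep}
It remains to deal with the structural rules. We rescale each edge of the flow by a ratio of path counts, which makes contraction and cocontraction exactly sound.

\begin{thm}\label{thm:deep}
If $\tau_N$ has an $\SKS_r$ proof of size $S$ whose flow has finite length $\ell$, then $r(\ell+1)^3\log^3S=\Omega(N)$, with an absolute implied constant.
\end{thm}
\begin{proof}
An open $\ai$-path consists of at most $\ell+1$ runs of nodes of one rule. A run of identities or cuts is a single node. A run of contractions or cocontractions is a path in a forest, so it is determined by its first and last edges. The flow has at most $S$ edges, and hence at most $S^{\ell+2}$ open paths. Give a path the weight $S^k$, where $k$ is its number of identity and cut nodes. The open paths have total weight at most $P=S^{2\ell+3}$. Put $M=24PS$. By \eqref{eq:param}, it suffices to derive a contradiction from $R\ge48D$ and $\eps\le M^{-C_1r}$, for a large absolute constant $C_1$.

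For an edge $e$ of the flow, let $\alpha_e$ be the total weight of the paths that start in the conclusion and end with $e$. Let $\beta_e$ be the total weight of those that start with $e$ and end in the conclusion. If both are nonzero then both lie in $[1,P]$, and we put $\omega_e=\alpha_e/\beta_e$. We put $\omega_e=0$ if $\alpha_e=0$, and $\omega_e=\infty$ if $\alpha_e\ne0=\beta_e$. An occurrence of $x$ on $e$ receives the value $\omega_eX_x$, and an occurrence of $\bar x$ on $e$ receives $(\omega_eX_x)^{-1}$.

Where two directed edges $e_1,e_2$ merge into $e$, the numbers $\alpha$ add and the numbers $\beta$ agree, so $\omega_e=\omega_{e_1}+\omega_{e_2}$. Where $e$ splits into $e_1,e_2$, we likewise have $\omega_e^{-1}=\omega_{e_1}^{-1}+\omega_{e_2}^{-1}$. Both equations persist for the values $0$ and $\infty$. So contractions and cocontractions preserve values.

Passing through an identity or cut multiplies $\omega$ by $S^2$. So the conclusion of an identity has a value of the form $S^2\omega X+(\omega X)^{-1}\ge2S\,I$, and the premiss of a cut has the inverse of such a value.

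Let $V_0\equiv\top,V_1,\dots$ be the formulae of the proof in sequence. Let $H_t$ be the conjunction of the conclusions of all identities after $V_t$, and $O_t$ the disjunction of the premisses of all cuts before $V_t$. We follow the admissible formulae
\[
U_t\equiv(V_t\wedge H_t)\vee O_t.
\]
The rule $=$, (co)contraction, (co)weakening and linear steps without atoms do not decrease the value of $U_t$. Any other linear step gives $U_t\le_\eta U_{t+1}$ with $\eta=M^{O(r)}\eps$, by Props.~\ref{prop:linear} and \ref{prop:context}. An identity or cut on $Y$ in a context $\xi$ corresponds to one of the moves
\[
\xi\{\top\}\wedge Y\ \to\ \xi\{Y\},\qquad\xi\{Y\}\ \to\ \xi\{\bot\}\vee Y.
\]
Each is performed by one use of switch or $=$ for each connective above the hole. Such a switch holds exactly if the sibling subformula is constant, so at most $S$ of them incur an error.

The total error is therefore at most $2S^2\eta$, which is at most $\frac12$ when $C_1$ is large. At the start $U_0\ge2I$. At the end $O_t\le\frac12I$, and each atom of the conclusion has at most $P$ times its standard value. Thus $2I\le_{1/2}P\tau_N+\frac12I$. Evaluating at $\mathbf e_0$ and using Prop.~\ref{prop:false} gives $2\le\frac12+\frac12+\frac12$, a contradiction.
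\end{proof}

\section{Lower bounds for dag-like Gentzen systems}\label{sec:lk}
A dag-like proof can have exponentially many paths even when it has no cuts, so we can no longer pay for contraction by counting paths. Instead we compare distant lines directly, doubling the distance $O(\log S)$ times.

\begin{thm}\label{thm:lk}
If $\tau_N$ has a dag-like $\LK$ proof of size $S$ with finite crossing number $c$, then $(c+1)^3\log^{10}S=\Omega(N)$, with an absolute implied constant.
\end{thm}

Fix such a proof. It has at most $S$ lines. Put
\[
n=S+2,\quad L=\lfloor\log S\rfloor,\quad\mu=n^{10L+15},\quad\lambda=\mu^{4L+2},\quad M=\lambda^{C_2(c+1)}.
\]
Every formula below has $S^{O(1)}$ leaves, with scalars between $\lambda^{-O(c+1)}$ and $\lambda^{O(c+1)}$, so all are admissible when the absolute constant $C_2$ is large. We may assume $R\ge48D$, since otherwise the theorem holds already. We write $\lesssim$ for $\le_\eta$ and account for the errors at the end.

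\subsection{Levels and traces}
The \emph{level} of an atom occurrence is the greatest number of axiom edges on a walk ending there. There is a cut edge between any two axiom edges of a walk, so levels are at most $c+1$. At level $i$ we give $x$ the value $\lambda^iX_x$ and $\bar x$ the value $(\lambda^iX_x)^{-1}$. Formulae of the proof are henceforth taken with these values.

Write $A\sqsubseteq B$ if $A$ and $B$ are the same formula apart from scalars, and each leaf of $A$ is at most the corresponding leaf of $B$. Levels never decrease along an edge. Hence a formula in a premiss, other than a cut formula, is $\sqsubseteq$ the corresponding formula or subformula in the conclusion. For the same reason, the values $A,A'$ of two cut formulae satisfy $A'\le A^{-1}$.

We normalise formulae according to their size:
\[
w(A)=\mu^{2\lfloor\log|A|\rfloor-2L-1}\le1/\mu,\qquad\hat A=w(A)\,A.
\]

\begin{defi}[Traces]
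A \emph{trace} of $A$ in a line $\Gamma$ is a subformula occurrence $A'\sqsupseteq A$ in a member $A^\circ$ of $\Gamma$, with the following property. At each conjunction above $A'$, the conjunct $B$ that does not contain $A'$ has size at most that of the other conjunct. The \emph{guard} of the trace is $G=\sum_B(\mu^2\hat B)^{-1}$, summed over these conjuncts, with the empty sum equal to $0$.

The \emph{options} for $A$ at $\Gamma$ are $I$, $\hat A$ and the guards of all traces of $A$ in $\Gamma$. There are at most $n$ of them, and we write $e(\Gamma,A)$ for their conjunction. For lines $\Gamma,\Delta$ we put $E(\Gamma,\Delta)=\sum_{A\in\Delta}e(\Gamma,A)$.
\end{defi}

Informally, $E(\Gamma,\Delta)$ is small when every formula of $\Delta$ either is false outright or inherits falsity from $\Gamma$.

\begin{lem}\label{lem:trace}
For a trace of $A$ in $A^\circ$ with guard $G$, we have $\hat A\wedge I\lesssim\hat A^\circ+G$.
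\end{lem}
\begin{proof}
Discarding disjuncts gives $A^\circ\ge A\wedge\bigwedge B$. Each $B$ has size at most $|A^\circ|/2$, so $w(A^\circ)\ge\mu^2w(B)$. Also $w(A^\circ)\ge w(A)$. Hence $\hat A^\circ\ge\hat A\wedge G^{-1}$. One switch now gives
\[
\hat A\wedge I\le\hat A\wedge(G^{-1}+G)\lesssim(\hat A\wedge G^{-1})+G\le\hat A^\circ+G.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:min}
If $V\lesssim Y+O_i$ for $i=1,\dots,m$, where $1\le m\le n$, then $V\lesssim n^2(Y+\bigwedge_iO_i)$.
\end{lem}
\begin{proof}
We have $V/m=\bigwedge_iV\lesssim\bigwedge_i(Y+O_i)\lesssim mY+\bigwedge_iO_i$, by Prop.~\ref{prop:context} and $m$ switches.
\end{proof}

\begin{lem}\label{lem:triangle}
For all lines $\Gamma,\Sigma,\Delta$ we have $E(\Gamma,\Delta)\lesssim n^5\big(E(\Gamma,\Sigma)+E(\Sigma,\Delta)\big)$.
\end{lem}
\begin{proof}
Fix $A\in\Delta$. We claim that $e(\Gamma,A)\lesssim n^2(E(\Gamma,\Sigma)+O)$ for every option $O$ for $A$ at $\Sigma$. If $O$ is $I$ or $\hat A$ then $e(\Gamma,A)\le O$. Otherwise $O$ is the guard of a trace of $A$ in some $A^\circ\in\Sigma$. We check that $e(\Gamma,A)\lesssim O+O'$ for every option $O'$ for $A^\circ$ at $\Gamma$.
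\begin{enumerate}
\item If $O'=I$ this is immediate.
\item If $O'=\hat A^\circ$ it follows from $e(\Gamma,A)\le\hat A\wedge I$ and Lemma~\ref{lem:trace}.
\item If $O'$ is the guard of a trace of $A^\circ$, the two traces compose to a trace of $A$ in $\Gamma$. Its guard is at most $O+O'$, since the conjuncts inside $A^\circ$ are $\sqsubseteq$ their counterparts in $\Gamma$.
\end{enumerate}
Lemma~\ref{lem:min} gives $e(\Gamma,A)\lesssim n^2(O+e(\Gamma,A^\circ))$, which implies the claim. Applying Lemma~\ref{lem:min} to the claim gives $e(\Gamma,A)\lesssim n^4(E(\Gamma,\Sigma)+e(\Sigma,A))$, and we sum over $A\in\Delta$.
\end{proof}

\subsection{From the conclusion to the axioms}
Let $T_0(\Gamma)$ be the set of premisses of the line $\Gamma$, or $\{\Gamma\}$ if $\Gamma$ is an axiom. Define
\[
T_{k+1}(\Gamma)=\bigcup_{\Sigma\in T_k(\Gamma)}T_k(\Sigma),\qquad F_k(\Gamma)=\bigwedge_{\Delta\in T_k(\Gamma)}E(\Gamma,\Delta).
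\]

\begin{lem}\label{lem:doubling}
For every line $\Gamma$ and $k\le L+1$ we have $F_k(\Gamma)\lesssim\nu_kI$, where $\nu_k=n^{10k}/\mu$.
\end{lem}
\begin{proof}
Let $k=0$. A formula that has a trace with guard $0$ contributes $0$ to $E$. This covers axioms, the rules with one premiss and all side formulae. If $\Gamma$ is inferred with principal formula $A\wedge B$, where say $|B|\le|A|$, the values of $E$ at its premisses are at most $(\mu^2\hat B)^{-1}$ and $\hat B$. For a cut on $A$ they are at most $A/\mu$ and $A^{-1}/\mu$. In both cases their conjunction is at most $I/(2\mu)$. So $F_0(\Gamma)\le I/\mu$, even if the two premisses are the same line.

For the inductive step take $\Sigma\in T_k(\Gamma)$. For every $\Delta\in T_k(\Sigma)$, Lemma~\ref{lem:triangle} gives
\[
F_{k+1}(\Gamma)\le E(\Gamma,\Delta)\lesssim n^5\big(E(\Gamma,\Sigma)+E(\Sigma,\Delta)\big).
\]
Lemma~\ref{lem:min} over $\Delta$ and the inductive hypothesis yield $F_{k+1}(\Gamma)\lesssim n^7(E(\Gamma,\Sigma)+\nu_kI)$. Applying both again, now over $\Sigma$, yields $F_{k+1}(\Gamma)\lesssim2n^9\nu_kI\le\nu_{k+1}I$.
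\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:lk}]
Let $\Gamma$ be the last line and $\tau'$ its formula, so that $\hat\tau'\le\lambda^{c+1}\tau_N$. Since $2^{L+1}>S$, every $\Delta\in T_{L+1}(\Gamma)$ is an axiom. Let $A_1,A_2$ be the atoms of such an axiom. By Lemma~\ref{lem:trace}, $\hat A_i\wedge I\lesssim\hat\tau'+O$ for every option $O$ for $A_i$ at $\Gamma$. Lemma~\ref{lem:min} then gives
\[
\hat A_i\wedge I\lesssim n^2\big(\hat\tau'+e(\Gamma,A_i)\big).
\]
The level increases along an axiom edge, and $w(A_i)^2\lambda=1$, so $\hat A_2\ge\hat A_1^{-1}$. Every positive definite $Y$ satisfies $(Y\wedge I)+(Y^{-1}\wedge I)=I$. Adding the two inequalities therefore gives $I\lesssim2n^2(\hat\tau'+E(\Gamma,\Delta))$. By Lemma~\ref{lem:min} over $\Delta$, and Lemma~\ref{lem:doubling},
\begin{equation}\label{eq:final}
I\ \le_\eta\ 2n^4\big(\lambda^{c+1}\tau_N+n^{-5}I\big)
\end{equation}
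for some $\eta$, which we now estimate.

A switch has error $M^{O(1)}\eps$ by Prop.~\ref{prop:linear}. Placing inequalities in contexts, scaling them and chaining $S^{O(1)}$ of them multiplies the largest error by $M^{O(1)}$, by Prop.~\ref{prop:context}. This is done $O(1)$ times in succession for each $k$ in Lemma~\ref{lem:doubling}, and $O(1)$ times elsewhere. Hence $\eta=M^{O(\log S)}\eps$.

Evaluating \eqref{eq:final} at $\mathbf e_0$ and using Prop.~\ref{prop:false} gives
\[
1\le24n^5\lambda^{c+1}/M+2/n+\eta,
\]
so $\eta\ge\frac12$ when $C_2$ is large. By \eqref{eq:param} this forces $N=O(\log S\cdot\log^3M)$, and $\log M=O((c+1)\log^3S)$.
\end{proof}

\section{Separations}\label{sec:sep}
We now compare the lower bounds with Prop.~\ref{prop:upper}. For $\KS$, part (3) below is the separation proved in \cite{Das15}, and part (2) supplies the opposite direction.

\begin{cor}\label{cor:sep}
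Fix $r\ge4$, $\ell\ge2$ and $c\ge1$. Let $\mathcal S$ be $\KS$, or $\SKS_r$ restricted to flows of length at most $\ell$, or dag-like $\LK$ restricted to crossing number at most $c$.
\begin{enumerate}
\item $\mathcal S$ needs size $2^{N^{\Omega(1)}}$ to prove $\tau_N$. So it does not quasipolynomially simulate Frege systems or Nullstellensatz over $\mathbb F_2$.
\item For every $k$ there is a constant $d$ such that, for large $N$, the formula $\tau_N$ has a depth-$d$ Frege proof of some size $T$ but no $\mathcal S$ proof of size $2^{\log^kT}$.
\item No Frege system of constant depth polynomially simulates $\mathcal S$.
\end{enumerate}
In particular $\mathcal S$ is incomparable with depth-$d$ Frege for every sufficiently large constant $d$.
\end{cor}
\begin{proof}
Thms.~\ref{thm:deep} and \ref{thm:lk} give the lower bound $2^{\Omega(N^{1/10})}$. Parts (1) and (2) follow by Prop.~\ref{prop:upper}, choosing $d$ so that $\log T\le N^{1/(11k)}$.

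For (3), the functional pigeonhole principle needs exponential size at every constant depth \cite{PBI,KPW}. It has polynomial-size proofs in $\KS$ \cite{Das15}, and their flows have length at most $2$. It has polynomial-size $\LK$ proofs \cite{Bus87}, and hence also ones of crossing number at most $1$, by Prop.~\ref{prop:one}.
\end{proof}

The length of flows cannot in general be made small, even if the transformation may introduce cuts and new linear rules.

\begin{cor}\label{cor:long}
The formulae $\tau_N$ have $\KS^+$ proofs of quasipolynomial size. However, for fixed $r$, their $\SKS_r$ proofs of quasipolynomial size have flows of length at least $N^{1/3-o(1)}$, and their $\LK$ proofs of quasipolynomial size have crossing number at least $N^{1/3-o(1)}$, where both quantities may be infinite.
\end{cor}
\begin{proof}
The upper bound follows from Prop.~\ref{prop:upper} and the quasipolynomial simulation of Frege systems in $\KS^+$ \cite{Jer,BGGP}. The rest is Thms.~\ref{thm:deep} and \ref{thm:lk}.
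\end{proof}

As a special case $\KS$ does not quasipolynomially simulate $\KS^+$, so the question at the end of \cite{Das15} has a negative answer.

\section{Conclusions}
We have shown that short flows force long proofs of $\tau_N$, whatever the number and the complexity of the cuts. Tameness survives sums and inverses, so formulae of every depth can be evaluated, and the cost of a proof in this semantics lies in the rescaling along its paths. A cycle through a cut and an identity would require unbounded rescaling, and this is where the argument stops short of Frege systems. It also depends on the encoding: adding the terms $x_{f,j}\wedge x_{f,j'}$ for $j\ne j'$ to $\tau_N$ gives formulae with polynomial-size proofs of crossing number at most $1$, by Prop.~\ref{prop:one}.

Our separation from Frege systems of a fixed depth is superpolynomial but not exponential. It requires large depth, and so does not decide whether $\KS$ polynomially simulates dag-like Resolution.

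\begin{qu}
Is there a constant $d$ such that depth-$d$ Frege has an exponential speedup over $\KS$?
\end{qu}

Finally, our matrices give the same lower bound for $\KS$ as for short flows with cut, and we do not know whether these differ in strength.

\begin{qu}
Can an $\SKS$ proof whose flow has polylogarithmic length always be transformed into a $\KS$ proof of quasipolynomial size?
\end{qu}

\end{document}
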